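# Private Release of All $k$-Triangle Counts at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an edge differentially private algorithm that releases the $k$-triangle counts of a graph for all $k\le K$ at once. Karwa, Raskhodnikova, Smith and Yaroslavtsev (VLDB 2011) showed how to release one such count, for constant $k$, with error proportional to its local sensitivity. They needed approximate privacy and a pair of nodes with many common neighbors. Releasing $K$ counts by composing their algorithm, or its successors, loses a factor polynomial in $K$.

We reduce this factor to $O(\log K)$. Our algorithm satisfies pure $\epsilon$-differential privacy and runs in polynomial time, even when $K$ equals the number of nodes. On every graph, with constant probability, it estimates all counts simultaneously, each to within $O((\log K+\log\log(1/\epsilon))/\epsilon)$ times its own local sensitivity. The second term disappears on graphs that satisfy the hypothesis of Karwa et al.

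Finally, we prove that both terms are necessary, regardless of running time.

## 1. INTRODUCTION

A social network is rarely described by a single number. Analysts fit and check their models using whole families of subgraph counts. When the edges of the network are confidential, all these counts must be released from one privacy budget. We ask how much accuracy this costs for a standard family, the $k$-triangles.

A $k$-triangle is a base edge together with $k$ triangles built on it. Let $f_{k\triangle}(G)$ be the number of $k$-triangles in $G$, not necessarily induced. Its *local sensitivity* $LS_{k\triangle}(G)$ is the largest change in this number caused by adding or deleting one edge of $G$. Following [15, 11], we measure error against the target $LS_{k\triangle}(G)/\epsilon$, and we call the ratio of the error to this target the *overhead*. The targets for different $k$ differ by many orders of magnitude, and they depend on the private graph.

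**Importance of $k$-triangle counts.** The numbers $f_{k\triangle}(G)$ are the binomial moments of the edgewise shared partner distribution. The geometrically weighted shared partner statistics of exponential random graph models are linear combinations of them, with coefficients that depend on a parameter to be fitted [10].

**Previous Work.** Karwa, Raskhodnikova, Smith and Yaroslavtsev [11] ("KRSY") gave an $(\epsilon,\delta)$-differentially private algorithm for a single count $f_{k\triangle}$. For constant $k$, it adds Laplace noise of scale $(3+o(1))LS_{k\triangle}(G)/\epsilon$, provided that $\ln(1/\delta)/\epsilon=o(a_{\max})$ [11, Theorems 4.3 and 4.5]. Here $a_{\max}$ is the largest number of common neighbors of two nodes. KRSY raised the problem of releasing many statistics together, with the shared partner distribution as their example.

Later work improved the release of a single count. Zhang *et al.* [19] obtained pure privacy using ladder functions. Dong and Yi [4] approximated the smooth sensitivity of [15] for any fixed pattern, within a factor that depends on the pattern and on $\epsilon$. Methods based on linear programming [1, 12, 16, 2] apply to every graph. The best of them have overhead doubly logarithmic in a quantity that grows with the graph. Their programs have a variable for each copy of the pattern, so they can have exponential size when $k$ grows.

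Running any of these algorithms for $K$ counts costs a further factor of $K$ under pure privacy, or about $\sqrt{K\log(1/\delta)}$ under approximate privacy [7]. Dong, Sun and Yi [3] improve on composition for the Euclidean error of a vector of join queries, but their bound still grows with the square root of the number of queries. Lu and Miklau [13] release the alternating $k$-triangle statistic, which is one linear combination fixed in advance. We know of no earlier algorithm whose overhead for all $k\le K$ is subpolynomial in $K$.

### 1.1 Our Contributions

**Algorithm.** Our main result reduces the dependence on $K$ exponentially and needs no assumption on the graph.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For all $2\le K\le n$, $\epsilon\in(0,1]$ and $\beta\in(0,\frac12]$, Algorithm 1 is $\epsilon$-differentially private and runs in time polynomial in $n$. On every $n$-node graph $G$, with probability at least $1-\beta$, its outputs satisfy*
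$$|\tilde f_{k\triangle}-f_{k\triangle}(G)|\le C\left(\ln\frac K\beta+\ln\ln\frac3\epsilon\right)\frac{LS_{k\triangle}(G)}{\epsilon}\qquad\text{for all }k\le K .$$
*If $a_{\max}\ge16\ln(4/\beta)/\epsilon$, the term $\ln\ln(3/\epsilon)$ can be omitted.*

For constant $K$ and $\beta$, the last sentence recovers the KRSY error bound up to a constant factor, with $\delta=0$. For $K=n$ and constant $\epsilon$ and $\beta$, the theorem releases every $k$-triangle count of every graph with overhead $O(\log n)$.

**Lower Bounds.** Neither term of the overhead can be improved.

▷ Overhead $\Omega(\log K)$ is necessary, even when $a_{\max}$ is arbitrarily large, and even under $(\epsilon,\delta)$-differential privacy with $\delta\le\epsilon/K$ (Theorem A.2).

▷ Without a condition on $a_{\max}$, pure privacy forces overhead $\Omega(\log\log(1/\epsilon))$, already for 2-triangles (Theorem A.3).

**Techniques.** We first introduce *thinnings*, a relaxation of edge deletion. They give low-sensitivity substitutes for the counts through linear programs whose size does not depend on $k$. This builds on the Lipschitz extensions of [12, 1].

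Next, we split the range of $k$ into $O(\log K)$ blocks and release each block at the price of one query. Within a block we use a cumulative, without-replacement form of the Bernstein expansion. Takakura, Liew and Hasegawa [18] used the Bernstein basis to release the moments of data in $[0,1]$, with noise calibrated to global sensitivity.

The main difficulty is that the right blocks and noise levels depend on the graph. A convexity argument shows that one of $K^{O(1)}$ choices always works, so we can select one privately. Our two-sided selection scores are modeled on the shifted inverse mechanism [8]. Our noise is a variant of the $\ell_\infty$-norm mechanism [9, 17].

### 1.2 Discussion

Our results determine the order of the optimal overhead. We have not optimized the constant $C$ or the exponent of the running time, and both are large. For one count on a graph with large $a_{\max}$, the KRSY algorithm is faster, is unbiased and has a smaller constant. We leave open whether logarithmic overhead is attainable at a comparable speed. We also leave open the optimal overhead when $\delta$ is much larger than $\epsilon/K$.

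### 1.3 Organization of This Paper

Section 2 gives background. Section 3 develops thinnings, and Section 4 presents the algorithm. The lower bounds are in Appendix A. Appendices B and C contain the proofs for Sections 3 and 4.

## 2. PRELIMINARIES

All graphs are simple and undirected, on a public set of $n$ nodes. The distance between two graphs is the size of the symmetric difference of their edge sets. Graphs at distance 1 are *neighbors*.

**Definition 2.1** ([6]). *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(G)\in S]\le\exp(\epsilon)\Pr[\mathcal M(G')\in S]+\delta$ for all neighbors $G,G'$ and all events $S$. We omit $\delta$ when it is 0.*

If several private algorithms are run in sequence, each chosen from the earlier outputs, their parameters $\epsilon$ add up. Processing the outputs further does not affect privacy.

### 2.1 Calibrating Noise to Sensitivity

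The *global sensitivity* of a function $f$ is the maximum of $|f(G)-f(G')|$ over all pairs of neighbors. If it is at most 1, then releasing $f(G)+\mathrm{Lap}(1/\epsilon)$ is $\epsilon$-differentially private [6]. This noise exceeds $x$ in absolute value with probability $\exp(-\epsilon x)$.

**Theorem 2.1** (Exponential Mechanism, [14]). *Suppose each of $N$ candidates has a score $q$ of global sensitivity at most 1. Selecting a candidate with probability proportional to $\exp(-\epsilon q/2)$ is $\epsilon$-differentially private. With probability at least $1-\eta$, the selected score exceeds the minimum by at most $\frac2\epsilon\ln\frac N\eta$.*

### 2.2 Graph Statistics We Consider

Let $G$ have edge set $E$. For a pair $e=(i,j)$ of distinct nodes, let $N_e$ be their set of common neighbors and $a_e=|N_e|$. Let $x_e$ be 1 if $e\in E$ and 0 otherwise. Then
$$f_{k\triangle}(G)=\sum_{e\in E}\binom{a_e}{k}.$$
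We also use this formula for $k=1$, where it gives three times the number of triangles.

**Lemma 2.2** ([11, Lemma 4.1]). *$LS_{k\triangle}(G)$ is the maximum, over all pairs $e=(i,j)$, of*
$$\binom{a_e}{k}+\sum_{\ell\in N_e}\left(\binom{a_{i\ell}-x_e}{k-1}+\binom{a_{j\ell}-x_e}{k-1}\right).\tag{1}$$
*In particular, $LS_{k\triangle}(G)\ge\binom{a_{\max}}k$.*

We need a wider class of statistics. A *weight* is a nonnegative, nondecreasing function $\psi$ on $\{0,1,2,\dots\}$. Given a weight, put $\Psi(a)=\sum_{s<a}\psi(s)$ and $f_\psi(G)=\sum_{e\in E}\Psi(a_e)$. Deleting an edge $e=(i,j)$ decreases $f_\psi$ by
$$\partial_e f_\psi=\Psi(a_e)+\sum_{\ell\in N_e}\big(\psi(a_{i\ell}-1)+\psi(a_{j\ell}-1)\big).$$
Let $DS_\psi=\max_{e\in E}\partial_ef_\psi$, where a maximum over no edges is 0. If $\psi\le\psi'$ pointwise, then $DS_\psi\le DS_{\psi'}$. The weight $\psi_k(s)=\binom s{k-1}$ gives $f_{\psi_k}=f_{k\triangle}$ and $DS_{\psi_k}\le LS_{k\triangle}$. We drop the argument $G$ when it is clear.

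### 2.3 Asymptotics

All hidden constants are absolute. In particular, none depends on $k$ or $K$. Running times suppress a polynomial dependence on the bit lengths of $\epsilon$ and $\beta$. As is customary, we assume exact sampling from standard distributions.

## 3. BOUNDING SENSITIVITY BY THINNING

We could lower the sensitivity of a graph by deleting a few well-chosen edges. The following fractional version of deletion can be optimized efficiently. One should think of $z_e$ as the extent to which $e$ is deleted, and of $W_e$ as its surviving common neighbors.

**Definition 3.1.** *A* thinning *$T$ of $G$ assigns to every edge $e=(i,j)$ a number $z_e\ge0$ and a random variable $W_e$. The variable $W_e$ is either a subset of $N_e$ or the symbol $\bot$, and it satisfies*
$$\Pr[W_e=\bot]\le z_e,\qquad \Pr[W_e\ne\bot,\ \ell\notin W_e]\le z_{i\ell}+z_{j\ell}\quad(\ell\in N_e).\tag{2}$$
*The* cost *of $T$ is $\sum_ez_e$. For a weight $\psi$, treating $\bot$ as the empty set, define*
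$$\mathrm{val}_\psi(T)=\sum_{e\in E}\mathbb E\,\Psi(|W_e|),$$
$$\mathrm{load}_\psi(T,e)=\mathbb E\,\Psi(|W_e|)+\sum_{\ell\in N_e}\mathbb E\Big[\mathbf 1_{j\in W_{i\ell}}\,\psi(|W_{i\ell}|-1)+\mathbf 1_{i\in W_{j\ell}}\,\psi(|W_{j\ell}|-1)\Big],$$
*and $L_\psi(T)=\max_{e\in E}\mathrm{load}_\psi(T,e)$.*

For a fixed thinning, the value and the loads are linear combinations of the numbers $\psi(s)$ with nonnegative coefficients. Two thinnings always exist. Taking $W_e=N_e$ and $z_e=0$ gives cost 0 and $L_\psi=DS_\psi$. Taking $W_e=\bot$ and $z_e=1$ makes all loads 0.

**Lemma 3.1.** *(a) Every thinning $T$ and weight $\psi$ satisfy*
$$f_\psi-\mathrm{cost}(T)\cdot DS_\psi\le\mathrm{val}_\psi(T)\le f_\psi .$$
*(b) For any thinnings $T_1,T_2$ there is a thinning $T$ of cost $\mathrm{cost}(T_1)+\mathrm{cost}(T_2)$ such that $L_\psi(T)\le\min\{L_\psi(T_1),L_\psi(T_2)\}$ for all weights $\psi$.*

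**Definition 3.2.** *A* constraint *is a pair $(\psi,\tau)$ of a weight and a number $\tau\ge0$. A thinning $T$ satisfies it if $L_\psi(T)\le\tau$. Let $F_{\psi,\tau}(G)$ be the largest $\mathrm{val}_\psi$ of a thinning that satisfies $(\psi,\tau)$. For a finite set $\mathcal C$ of constraints, let $D_{\mathcal C}(G)$ be the least cost of a thinning that satisfies all of them.*

**Lemma 3.2.** *The global sensitivity of $F_{\psi,\tau}$ is at most $\tau$, and that of $D_{\mathcal C}$ is at most 1. If $DS_\psi(G)\le\tau$ for all $(\psi,\tau)\in\mathcal C$, then $D_{\mathcal C}(G)=0$. Both functions are optimal values of linear programs with $O(n^4)$ variables and $O(n^4+|\mathcal C|n^2)$ constraints.*

## 4. RELEASING ALL COUNTS AT ONCE

Our algorithm first selects a *cap* on the number of common neighbors. It then selects a *plan*, which consists of blocks and noise levels. Finally, it releases noisy statistics for each block. We describe these ingredients in turn, using a parameter $t>0$ that the algorithm sets. Throughout, $m=\lceil300\ln K\rceil$.

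**Caps.** Define a grid of integers by $A_0=0$ and $A_{i+1}=A_i+1+\lfloor A_i/(2K)\rfloor$. For an integer $A\ge0$, let
$$u(A)=D_{\mathcal C}(G),\qquad\text{where }\mathcal C=\{(\mathbf 1_{s\ge A},\,0),\ (1,\,3A)\}.$$
The first constraint forces $|W_e|\le A$ almost surely. The second uses the constant weight 1. By Lemma 3.2, $u(A)=0$ whenever $A\ge a_{\max}$.

**Blocks.** Fix a cap $A\ge1$, and put $B=A-1$, $P=\min\{K,A\}-1$ and $\lambda=A/K$. We index the counts by $p=k-1$. Arrange $B$ balls in a uniformly random order, where $\min\{s,B\}$ of them are red and the others are blue. For $0\le p\le P$, define the weight
$$h_p(s)=\Pr[\text{the first $p$ balls are red}]=\binom{\min\{s,B\}}p\Big/\binom Bp .$$
This is $\psi_{p+1}$, capped and normalized.

A *block* is an integer interval $I=[x,y]\subseteq[0,P]$ together with an integer *anchor* $\alpha\ge0$ such that $y-x\le x-\alpha$. For $0\le r\le y-\alpha$, let
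$$\chi_{I,r}(s)=\Pr[\text{the first $\alpha$ balls are red, and at most $r$ of the next $y-\alpha$ are blue}].$$

**Lemma 4.1.** *(a) For every $s$, the sequence $h_0(s),\dots,h_P(s)$ is nonincreasing and convex. Consequently, so is $L_{h_0}(T),\dots,L_{h_P}(T)$ for every thinning $T$.*

*(b) Each $\chi_{I,r}$ is a weight, and $\chi_{I,r}\le h_\alpha$. For every $p\in I$ there are explicit coefficients $0\le c_{p,r}\le2^{-r}$ such that $h_p=\sum_rc_{p,r}\,\chi_{I,r}$.*

Thus one sensitivity bound, at the anchor, covers all the statistics $\chi_{I,r}$ of a block. A block is useful if the sensitivity does not fall much between $\alpha$ and $y$.

**Plans.** A *walk* starts in the state $(\alpha,w)=(0,1)$. As long as $\alpha+w-1\le P$, it makes one of two moves.

▷ *Emit:* record the block $[\alpha+w-1,\ \min\{\alpha+2w-2,P\}]$ with anchor $\alpha$, and go to $(\alpha,2w)$.

▷ *Shift* (allowed if $w\ge2$): go to $(\alpha+w/2,\,w/2)$.

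Before each move, $\alpha+w-1$ is the first index not yet covered. The blocks of a finished walk therefore partition $[0,P]$. A *plan* is a finished walk of at most $m$ moves, together with a *threshold* $\tau_I\in\{\lambda,2\lambda,4\lambda,\dots,2^{m-1}\lambda\}$ for each block. The thresholds must be nonincreasing from left to right. The set of plans is nonempty and depends only on $A$ and $K$.

Write $d(p,\tau)=D_{\{(h_p,\tau)\}}(G)$. The *score* of a plan is the maximum of the following quantities, over its blocks $I=[x,y]$ with anchors $\alpha$:
$$d(\alpha,\tau_I)-4t\qquad\text{and, if $\tau_I\ge4\lambda$,}\qquad t-d(y,\tau_I/4).\tag{3}$$
The first penalizes thresholds that are too low, and the second penalizes those that are too high. The next lemma is the central step of the analysis.

**Lemma 4.2.** *There are at most $8^m$ plans. If $u(A)\le2t$, then some plan has score at most 0.*

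**Noise.** A plan can involve $\Omega(K)$ statistics. However, the coefficients $c_{p,r}$ decay geometrically, so most of these statistics tolerate a lot of noise. The following distribution exploits this.

**Lemma 4.3.** *Let $b_1,\dots,b_N>0$ satisfy $\sum_i1/b_i\le\epsilon/2$. Let $Z\in\mathbb R^N$ have density proportional to $\exp(-\epsilon\max_i(|Z_i|-b_i)_+)$. Adding $Z$ to a vector whose coordinates each have global sensitivity at most 1 is $\epsilon$-differentially private. For $x\ge0$, with probability at least $1-2\exp(-\epsilon x/2)$, all $i$ satisfy $|Z_i|\le b_i+x$. One can sample $Z$ in polynomial time.*

**Our Algorithm and Privacy Analysis.**

---

**Algorithm 1** $\epsilon$-Differentially Private Release of $f_{1\triangle}(G),\dots,f_{K\triangle}(G)$

**Input:** graph $G$, parameters $\epsilon$, $\beta$ and $K$.

1. Set $\epsilon'=\epsilon/4$, $R=\ln(4/\beta)/\epsilon'$ and $\tilde a=a_{\max}+\mathrm{Lap}(1/\epsilon')$. Let $a^\pm$ be the point of the real interval $[0,n]$ closest to $\tilde a\pm R$. Let $\Gamma$ consist of the grid points from the largest one $\le a^-$ to the smallest one $\ge a^+$. Set $t=\big\lceil\frac6{\epsilon'}\big(m+\ln\frac{4|\Gamma|}\beta\big)\big\rceil$.
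2. Select $A\in\Gamma$ by the exponential mechanism with parameter $\epsilon'$. The score of $A_i$ is $\max\{u(A_i)-t,\ t-u(A_{i-1})\}$, with the second term omitted for $A_i=\min\Gamma$. If $A=0$, **return** 0 for every count.
3. Select a plan by the exponential mechanism with parameter $\epsilon'$ and the score given by (3).
4. Draw $Z$ as in Lemma 4.3, with parameter $\epsilon'$, one coordinate for each weight $\chi_{I,r}$ of the plan, and $b_{I,r}=t(3/2)^r$. Set $Y_{I,r}=F_{\chi_{I,r},\tau_I}(G)+\tau_IZ_{I,r}$.
5. For each $k\le K$, **return** $\tilde f_{k\triangle}=0$ if $k>A$. Otherwise **return** $\tilde f_{k\triangle}=\binom Bp\sum_rc_{p,r}Y_{I,r}$, where $p=k-1$ and $I$ is the block containing $p$.

---

**Theorem 4.4.** *Algorithm 1 is $\epsilon$-differentially private.*

**Error/Time Analysis.** The first two steps find a cap that is neither too low nor too high.

**Lemma 4.5.** *With probability at least $1-\beta/2$, all of the following hold.*

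*(a) $u(A)\le2t$.*

*(b) $\binom Ak\le3\,LS_{k\triangle}(G)$ for all $k\le K$.*

*(c) $|\Gamma|\le3+2K\log_2(1+2R)$. If $a_{\max}\ge4R$, then $|\Gamma|\le3+2K$.*

**Theorem 4.6.** *With probability at least $1-\beta$, the conclusions of Lemma 4.5 hold and $|\tilde f_{k\triangle}-f_{k\triangle}(G)|\le103\,t\cdot LS_{k\triangle}(G)$ for all $k\le K$. Algorithm 1 runs in time polynomial in $n$.*

Lemma 4.5(c) gives $\epsilon t=O(\ln(K/\beta)+\ln\ln(3/\epsilon))$. When $a_{\max}\ge4R=16\ln(4/\beta)/\epsilon$, it gives $\epsilon t=O(\ln(K/\beta))$. Hence Theorems 4.4 and 4.6 imply Theorem 1.1.

## 5. REFERENCES

[1] S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. In *SIGMOD*, 2013.

[2] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. Instance-optimal truncation for differentially private query evaluation with foreign keys. *ACM Trans. Database Syst.*, 2024.

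[3] W. Dong, D. Sun, and K. Yi. Better than composition: how to answer multiple relational queries under differential privacy. In *SIGMOD*, 2023.

[4] W. Dong and K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. In *PODS*, 2022.

[5] W. Dong and K. Yi. Universal private estimators. In *PODS*, 2023.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[7] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[8] J. Fang, W. Dong, and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[9] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[10] D. Hunter. Curved exponential family models for social networks. *Social Networks*, 29(2):216–230, 2007.

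[11] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *PVLDB*, 4(11), 2011.

[12] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[13] W. Lu and G. Miklau. Exponential random graph estimation under differential privacy. In *KDD*, 2014.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[15] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[16] S. Raskhodnikova and A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

[17] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 7(2), 2016.

[18] S. Takakura, S. P. Liew, and S. Hasegawa. Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv:2509.04919, 2025.

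[19] J. Zhang, G. Cormode, C. Procopiuc, D. Srivastava, and X. Xiao. Private release of graph statistics using ladder functions. In *SIGMOD*, 2015.

## APPENDIX

## A. LOWER BOUNDS

Both bounds use the packing method of [9], in the following form.

**Lemma A.1.** *Let $N\ge12$, $\epsilon\le1$, $\delta\le\epsilon/N$ and $t=\lfloor\ln(N/4)/\epsilon\rfloor$. Suppose $G_1,\dots,G_N$ are within distance $t$ of a graph $G^*$, and $S_1,\dots,S_N$ are disjoint events. Then every $(\epsilon,\delta)$-differentially private $\mathcal M$ has $\Pr[\mathcal M(G_i)\in S_i]<2/3$ for some $i$.*

*Proof.* Applying Definition 2.1 at most $t$ times gives
$$\Pr[\mathcal M(G_i)\in S_i]\le\exp(\epsilon t)\big(\Pr[\mathcal M(G^*)\in S_i]+\delta/\epsilon\big).$$
If the left side is at least $2/3$, then $\Pr[\mathcal M(G^*)\in S_i]\ge\frac8{3N}-\frac1N>\frac1N$. This cannot hold for all $i$. ∎

Note that $t\ge\ln(N/4)/(2\epsilon)$, because $\ln(N/4)/\epsilon\ge1$.

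### A.1 The Number of Counts

**Theorem A.2.** *There is a constant $c>0$ with the following property. Let $K>16^4$, $\epsilon\le1$, $\delta\le\epsilon/K$ and $a\ge0$, and let $n$ be sufficiently large. Every $(\epsilon,\delta)$-differentially private algorithm has an input $G$ with $a_{\max}\ge a$ on which, with probability more than $1/3$,*
$$|\tilde f_{k\triangle}-f_{k\triangle}(G)|>c\ln K\cdot LS_{k\triangle}(G)/\epsilon\qquad\text{for some }2\le k\le K.$$

*Proof.* Let $M=\lfloor\log_{16}(K-1)\rfloor$ and $N=2^M$, so that $16\le N\le K$. Take $t$ from Lemma A.1. Let $A\ge\max\{16K,2a\}$ be a multiple of $16^M$. For $1\le j\le M$, put $p_j=16^j$, $w_j=A/p_j$ and $s_j=A-w_j$.

*The graphs.* For $b\in\{0,1\}^M$, *gadget $b$* has two nonadjacent nodes $u,v$. For each $j$, it has $w_j$ *hubs* of type $j$, each adjacent to both $u$ and $v$. If $b_j=1$, each hub of type $j$ has $s_j$ *leaves* of its own. A leaf is adjacent only to its hub and to $u$. The number of hubs is $w=\sum_jw_j\le A/15$.

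Let $G^*$ consist of $t$ disjoint copies of every gadget, padded with isolated nodes. Obtain $G_b$ by adding the edge $(u,v)$ in each copy of gadget $b$. Then $G_b$ is at distance $t$ from $G^*$, and $a\le s_1\le a_{\max}(G_b)\le A$.

*Separation.* Fix $i\le M$, and put $p=p_i$, $k=p+1$, $U=w_i\binom Ap$ and $\Delta_j=w_j\binom{s_j}p$. By (1),
$$f_{k\triangle}(G_b)-f_{k\triangle}(G^*)=t\Big(\binom wk+\sum_jb_j\Delta_j\Big).$$
We have $\binom{s_j}p/\binom Ap\le(1-1/p_j)^p\le\exp(-p/p_j)$. Therefore
$$\sum_{j\ne i}\frac{\Delta_j}U\le\sum_{r\ge1}16^{-r}+\sum_{r\ge1}16^r\exp(-16^r)<0.07 .$$
Since $A-p\ge15A/16$ and $p\ge16$, we also have
$$1\ge\frac{\Delta_i}U=\prod_{r=0}^{p-1}\Big(1-\frac{w_i}{A-r}\Big)\ge\Big(1-\frac{16}{15p}\Big)^p\ge\Big(\frac{14}{15}\Big)^{16}>0.33 .$$
Hence $b_i\ne b'_i$ implies $|f_{k\triangle}(G_b)-f_{k\triangle}(G_{b'})|>tU/4$.

*Sensitivity.* For the same $k$, we bound (1) in any $G_b$. Its first term is at most $\binom A{p+1}\le U$. For the sum in (1), there are three cases.

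▷ For a pair $(u,v)$, the sum is at most $\sum_j\Delta_j<2U$.

▷ For a pair consisting of $u$ and one of its hubs, the leaves contribute 0, because each edge at a leaf lies in only one triangle. The only other possible common neighbor is $v$, which contributes at most $2\binom Ap\le2U$.

▷ Every other pair has at most two common neighbors, so its sum is at most $4U$.

Thus $LS_{k\triangle}(G_b)\le5U$.

*Conclusion.* Let $S_b$ be the set of outputs that lie within $\frac t{50}LS_{k\triangle}(G_b)$ of $f_{k\triangle}(G_b)$ for all $2\le k\le K$. At $k=p_i+1$ this tolerance is at most $tU/10$, so the sets $S_b$ are disjoint. Since $t=\Omega(\ln K/\epsilon)$, Lemma A.1 completes the proof. ∎

### A.2 The Privacy Parameter

The next argument packs graphs of different scales, as Dong and Yi [5] do for the empirical mean.

**Theorem A.3.** *There is a constant $c>0$ with the following property. Let $\epsilon\le16^{-12}$ and let $n$ be sufficiently large. Every $\epsilon$-differentially private algorithm for $f_{2\triangle}$ has an input $G$ on which its error exceeds $c\ln\ln(1/\epsilon)\cdot LS_{2\triangle}(G)/\epsilon$ with probability more than $1/3$.*

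*Proof.* Let $N=\lfloor\log_{16}(1/\epsilon)\rfloor$ and take $t$ from Lemma A.1. Then $t\ge1/(2\epsilon)\ge\binom{4^N}2$. For $1\le j\le N$, let $G_j$ consist of as many disjoint cliques on $4^j$ nodes as can be built from $t$ edges, together with isolated nodes. It has between $t/2$ and $t$ edges, so it is within distance $t$ of the empty graph.

Put $\kappa_j=\binom{4^j-2}2$. Then $t\kappa_j/2\le f_{2\triangle}(G_j)\le t\kappa_j$, and (1) gives $LS_{2\triangle}(G_j)=5\kappa_j$. An output with error at most $\frac t{50}LS_{2\triangle}(G_j)$ lies in $[0.4\,t\kappa_j,\ 1.1\,t\kappa_j]$. These intervals are disjoint because $\kappa_{j+1}\ge16\kappa_j>0$. Since $t=\Omega(\ln\ln(1/\epsilon)/\epsilon)$, Lemma A.1 completes the proof. ∎

## B. MISSING PROOFS FROM SECTION 3

**Proof of Lemma 3.1.** (a) The upper bound holds because $|W_e|\le a_e$. For the lower bound, the monotonicity of $\psi$ gives $\Psi(a_e)-\Psi(|W_e|)\le\psi(a_e-1)\,|N_e\setminus W_e|$ whenever $a_e\ge1$ and $W_e\neq\bot$. By (2), every edge $e=(i,j)$ therefore satisfies
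$$\Psi(a_e)-\mathbb E\,\Psi(|W_e|)\le z_e\Psi(a_e)+\sum_{\ell\in N_e}\psi(a_e-1)(z_{i\ell}+z_{j\ell}).$$
Sum this over all edges. The total coefficient of each $z_e$ is exactly $\partial_ef_\psi$, which is at most $DS_\psi$.

(b) Add the two vectors $z$. For each edge, draw its two random variables independently and intersect them, with result $\bot$ if either is $\bot$. Condition (2) follows from a union bound. Every term of a load is nondecreasing in the sets $W_e$, so no load exceeds its value in $T_1$ or in $T_2$. ∎

**Proof of Lemma 3.2.** *Linear programs.* For each edge $e$, each $0\le s\le a_e$ and each $\ell\in N_e$, introduce the variables
$$\pi_{e,s}=\Pr[W_e\ne\bot,\ |W_e|=s],\qquad\pi_{e,s,\ell}=\Pr[|W_e|=s,\ \ell\in W_e].$$
They are nonnegative and satisfy
$$\sum_s\pi_{e,s}\le1,\qquad\pi_{e,s,\ell}\le\pi_{e,s},\qquad\sum_\ell\pi_{e,s,\ell}=s\,\pi_{e,s}.$$
Conversely, any such numbers arise from some random variable $W_e$. Indeed, a point of $[0,1]^{N_e}$ whose coordinates sum to the integer $s$ is a convex combination of indicator vectors of $s$-element sets. Condition (2), the cost, the value and the loads are all linear in $\pi$ and $z$. This gives programs of the stated size. They are feasible and have bounded objectives, so their optima are attained.

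*Sensitivity.* Let $G'$ be $G$ with an additional edge $e_0=(i,j)$.

Any thinning of $G$ extends to $G'$ by setting $W_{e_0}=\bot$ and $z_{e_0}=1$. Every new instance of (2) has $z_{e_0}$ on its right side, so it holds. The cost rises by 1. The value and the old loads do not change, and $e_0$ has load 0. Hence $F_{\psi,\tau}(G')\ge F_{\psi,\tau}(G)$ and $D_{\mathcal C}(G')\le D_{\mathcal C}(G)+1$.

Any thinning $T$ of $G'$ restricts to $G$ as follows. Discard $W_{e_0}$ and $z_{e_0}$. For each $\ell\in N_{e_0}$, remove $j$ from $W_{i\ell}$ and $i$ from $W_{j\ell}$. The remaining instances of (2) are unaffected, and neither the cost nor any load increases. The value drops by exactly $\mathrm{load}_\psi(T,e_0)$. Hence $F_{\psi,\tau}(G)\ge F_{\psi,\tau}(G')-\tau$ and $D_{\mathcal C}(G)\le D_{\mathcal C}(G')$.

Finally, the thinning with $W_e=N_e$ and $z_e=0$ proves the claim that $D_{\mathcal C}(G)=0$. ∎

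## C. MISSING PROOFS FROM SECTION 4

**Proof of Lemma 4.1.** (a) The difference $h_p(s)-h_{p+1}(s)$ is the probability of $p$ red balls followed by a blue one. By symmetry, it equals the probability of a blue ball followed by $p$ red ones. This is nonnegative and nonincreasing in $p$. Nonnegative combinations and maxima of nonincreasing convex sequences are nonincreasing and convex, which gives the claim about $L_{h_p}(T)$.

(b) Recoloring a blue ball red preserves the event that defines $\chi_{I,r}$, so $\chi_{I,r}$ is a weight. That event requires the first $\alpha$ balls to be red, so $\chi_{I,r}\le h_\alpha$.

Put $\nu=y-\alpha$. Condition on the first $\alpha$ balls being red and exactly $r$ of the next $\nu$ being blue. The positions of these $r$ balls are uniformly distributed. The first $p$ balls are then all red with probability
$$\theta_r=\binom{y-p}r\Big/\binom\nu r .$$
The definition of a block gives $y-p\le\nu/2$, so $\theta_0=1$ and $\theta_{r+1}\le\theta_r/2$. With $\chi_{I,-1}=0$ and $\theta_{\nu+1}=0$, we get
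$$h_p=\sum_{r=0}^\nu\theta_r(\chi_{I,r}-\chi_{I,r-1})=\sum_{r=0}^\nu(\theta_r-\theta_{r+1})\chi_{I,r}.$$
Take $c_{p,r}=\theta_r-\theta_{r+1}$. ∎

**Proof of Lemma 4.2.** No finished walk is a prefix of another, so at most $2^m$ of them have at most $m$ moves. A walk with $b\le m$ blocks admits $\binom{b+m-1}b\le4^m$ nonincreasing threshold sequences. This proves the first claim. Now assume $u(A)\le2t$.

*A convex profile.* For $0\le p\le P$, let $g(p)$ be the least $\tau\ge\lambda$ with $d(p,\tau)\le2t$. The minimum is attained, since it is the optimum of a linear program. By Lemma 4.1(a), $g$ is nonincreasing. Since $h_0=1$ and $u(A)\le2t$, we have $g(0)\le3A$.

The sequence $g$ need not be convex, because different $p$ may use different thinnings. Let $\gamma$ be its greatest convex minorant on $\{0,\dots,P\}$. Then $\lambda\le g(P)\le\gamma\le g\le3A$. In particular, $\gamma$ attains its minimum at $P$, so it is nonincreasing. We claim that
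$$d(p,\gamma(p))\le4t\qquad\text{for all }p.\tag{4}$$
To see this, choose $p_1\le p\le p_2$ and $\mu\in[0,1]$ such that
$$p=\mu p_1+(1-\mu)p_2,\qquad\gamma(p)=\mu g(p_1)+(1-\mu)g(p_2).$$
Apply Lemma 3.1(b) to the thinnings that attain $g(p_1)$ and $g(p_2)$. This gives a single thinning $T$ of cost at most $4t$ with $L_{h_{p_1}}(T)\le g(p_1)$ and $L_{h_{p_2}}(T)\le g(p_2)$. The convexity in Lemma 4.1(a) yields $L_{h_p}(T)\le\gamma(p)$, which proves (4).

*The walk.* In state $(\alpha,w)$, let $y=\min\{\alpha+2w-2,P\}$. Emit if $\gamma(y)\ge\gamma(\alpha)/2$, and shift otherwise. If $w=1$ then $y=\alpha$, so this rule never makes a forbidden shift.

To count the shifts, let $\sigma(p)=\gamma(p)-\gamma(p+1)$ for $p<P$, and $\sigma(P)=0$. This sequence is nonnegative and nonincreasing. We track the potential $\Pi=\gamma(\alpha)\sigma(\alpha)$, which emitting does not change. Initially $\Pi\le9A^2=9K^2\lambda^2$.

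Consider a shift from $\alpha$ to $\alpha'=\alpha+w/2\le P$. We have
$$\gamma(\alpha)/2<\gamma(\alpha)-\gamma(y)\le2w\,\sigma(\alpha),$$
so $\sigma(\alpha)>\gamma(\alpha)/(4w)$. Since $w\le K$, it follows that $\Pi>\lambda^2/(4K)$ before the shift. If $\sigma(\alpha')\le\sigma(\alpha)/2$, the shift at least halves $\Pi$. Otherwise,
$$\gamma(\alpha')\le\gamma(\alpha)-\frac w2\cdot\frac{\sigma(\alpha)}2\le\frac{15}{16}\gamma(\alpha).$$
In both cases $\Pi$ is multiplied by at most $15/16$. Hence there are at most $1+16\ln(36K^3)$ shifts.

Emitting doubles $w$, shifting halves it, and $w$ never exceeds $2K$. So the number of emitted blocks exceeds the number of shifts by at most $\log_2(2K)$. The total number of moves is at most
$$2+32\ln(36K^3)+\log_2(2K)\le300\ln K\le m .$$

*The thresholds.* For a block $I=[x,y]$ with anchor $\alpha$, let $\tau_I$ be the least allowed value that is at least $\gamma(\alpha)$. It exists because $2^{m-1}\ge3K$. The anchors never decrease, so the thresholds are nonincreasing, and we have a plan.

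By (4), $d(\alpha,\tau_I)\le4t$. Moreover, $\tau_I<2\gamma(\alpha)\le4\gamma(y)\le4g(y)$. If $\tau_I\ge4\lambda$, then $\lambda\le\tau_I/4<g(y)$, so $d(y,\tau_I/4)>2t$ by the definition of $g$. Every quantity in (3) is therefore at most 0. ∎

**Proof of Lemma 4.3.** The function $\max_i(|Z_i|-b_i)_+$ changes by at most 1 when each coordinate moves by at most 1. The output densities on neighboring graphs are therefore within a factor $\exp(\epsilon)$.

To sample $Z$, draw $\rho\ge0$ with density proportional to $\exp(-\epsilon\rho)\prod_i(1+\rho/b_i)$. Expanding the product shows that this is a mixture of $N+1$ Gamma distributions with efficiently computable coefficients. Then draw the $Z_i$ independently and uniformly from $[-b_i-\rho,\,b_i+\rho]$. The density of $Z$ is proportional to the integral of $\exp(-\epsilon\rho)$ over $\rho\ge\max_i(|Z_i|-b_i)_+$, as required.

Finally, $1\le\prod_i(1+\rho/b_i)\le\exp(\epsilon\rho/2)$, so
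$$\Pr[\rho>x]\le\frac{\int_x^\infty\exp(-\epsilon\rho/2)\,d\rho}{\int_0^\infty\exp(-\epsilon\rho)\,d\rho}=2\exp(-\epsilon x/2).\qquad∎$$

**Proof of Theorem 4.4.** We show that each of Steps 1–4 is $\epsilon'$-differentially private for every fixed outcome of the earlier steps.

In Step 1, $a_{\max}$ has global sensitivity at most 1, and $\Gamma$ and $t$ are functions of $\tilde a$. In Steps 2 and 3, each score is a maximum of functions of global sensitivity at most 1, by Lemma 3.2. So Theorem 2.1 applies. In Step 4, each $F_{\chi_{I,r},\tau_I}/\tau_I$ has global sensitivity at most 1, again by Lemma 3.2. A plan has at most $m$ blocks, so
$$\sum_{I,r}\frac1{b_{I,r}}\le\frac{3m}t\le\frac{\epsilon'}2,$$
and Lemma 4.3 applies. Step 5 does not access $G$. The total privacy parameter is $4\epsilon'=\epsilon$. ∎

**Proof of Lemma 4.5.** With probability $1-\beta/4$ we have $|\tilde a-a_{\max}|\le R$, and hence $a^-\le a_{\max}\le a^+$. Fix such an outcome. Then $u(\max\Gamma)=0$, so there is a least $A_i\in\Gamma$ with $u(A_i)\le t$. Its score is at most 0. By Theorem 2.1 and the choice of $t$, the selected cap has score less than $t$ with probability at least $1-\beta/4$. Assume that this happens. Part (a) follows at once.

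(b) If $A\le a_{\max}$, the claim follows from Lemma 2.2. Otherwise $A=A_i$ is not $\min\Gamma$, and the bound on its score gives $u(A_{i-1})>0$. Hence $b:=A_{i-1}+1\le a_{\max}$. Write $A=b+\Delta$, where $\Delta=\lfloor A_{i-1}/(2K)\rfloor$. Since $A>a_{\max}$, we have $\Delta\ge1$, and so $b>2K$. For $k\le K$,
$$\binom Ak\Big/\binom bk=\prod_{r=0}^{k-1}\Big(1+\frac\Delta{b-r}\Big)\le\Big(1+\frac{2\Delta}b\Big)^K\le\Big(1+\frac1K\Big)^K<3 .$$
Finally, $\binom bk\le LS_{k\triangle}(G)$ by Lemma 2.2.

(c) The grid satisfies $A_{i+1}+1\ge(1+\frac1{2K})(A_i+1)$, and $(1+\frac1{2K})^{2K}\ge2$. Therefore
$$|\Gamma|\le3+2K\log_2\frac{a^++1}{a^-+1}.$$
Since $a^+-a^-\le2R$, the fraction is at most $1+2R$. If $a_{\max}\ge4R$, then $a^-\ge2R$ and the fraction is at most 2. ∎

**Proof of Theorem 4.6.** Fix an outcome of Steps 1 and 2 that satisfies Lemma 4.5. We bound three sources of error.

*Error from the cap.* For $k\le K$, put $p=k-1$ and
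$$\xi=\begin{cases}\psi_k-\binom Bph_p&\text{if }k\le A,\\ \psi_k&\text{if }k>A.\end{cases}$$
In both cases $\xi$ is a weight, $\xi\le\psi_k$, and $\xi(s)=0$ for $s<A$. The thinning that attains $u(A)$ has $|W_e|\le A$ almost surely, so its value for $\xi$ is 0. Lemma 3.1(a) gives
$$0\le f_\xi\le2t\cdot LS_{k\triangle}.\tag{5}$$
This proves the error bound for all $k>A$, and it settles the case $A=0$.

Now let $A\ge1$. We have $t>\frac2{\epsilon'}\ln(4\cdot8^m/\beta)$. By Lemma 4.2 and Theorem 2.1, the selected plan has score less than $t$ with probability at least $1-\beta/4$. By Lemma 4.3 with $x=t$, all coordinates satisfy $|Z_{I,r}|\le2t(3/2)^r$ with probability at least $1-\beta/4$. Assume both events. Together with Lemma 4.5, the total failure probability is at most $\beta$.

Fix $k\le\min\{K,A\}$. Let $p=k-1$ lie in the block $I=[x,y]$, with anchor $\alpha$ and threshold $\tau$. Put $\Lambda=LS_{k\triangle}/\binom Bp$. Since $\binom Bph_p\le\psi_k$, we have $DS_{h_p}\le\Lambda$.

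*Error from thinning.* The bound on the score gives $d(\alpha,\tau)<5t$. So some thinning $T$ of cost less than $5t$ has $L_{h_\alpha}(T)\le\tau$. Because $\chi_{I,r}\le h_\alpha$, this $T$ satisfies the constraint $(\chi_{I,r},\tau)$ for every $r$. Therefore
$$\mathrm{val}_{\chi_{I,r}}(T)\le F_{\chi_{I,r},\tau}\le f_{\chi_{I,r}}.$$
Multiply by the nonnegative numbers $c_{p,r}$ and sum over $r$. Lemma 4.1(b) and Lemma 3.1(a) give
$$f_{h_p}-5t\Lambda\le\mathrm{val}_{h_p}(T)\le\sum_rc_{p,r}F_{\chi_{I,r},\tau}\le f_{h_p}.\tag{6}$$

*Error from noise.* We claim that $\tau\le12\Lambda$. By Lemma 4.5(b),
$$\lambda\le\frac Ak=\binom Ak\Big/\binom Bp\le3\Lambda,$$
which proves the claim if $\tau<4\lambda$. If $\tau\ge4\lambda$, the bound on the score gives $d(y,\tau/4)>0$. Lemma 3.2 and $h_y\le h_p$ then give $\tau/4<DS_{h_y}\le DS_{h_p}\le\Lambda$. The claim follows, and so
$$\Big|\sum_rc_{p,r}\,\tau Z_{I,r}\Big|\le2t\tau\sum_{r\ge0}(3/4)^r=8t\tau\le96\,t\Lambda.\tag{7}$$

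Recall that $f_{k\triangle}=\binom Bpf_{h_p}+f_\xi$. Combining (5), (6) and (7) gives
$$|\tilde f_{k\triangle}-f_{k\triangle}|\le(2+5+96)\,t\cdot LS_{k\triangle}.$$

*Running time.* There are $O(n)$ candidate caps, each of size $O(n)$. There are at most $8^m=K^{O(1)}$ plans, and they can be enumerated. A plan has at most $m$ blocks, each with at most $K$ weights $\chi_{I,r}$. All values of the weights, and all coefficients $c_{p,r}$, are rational numbers of polynomial bit length, computed from binomial coefficients. By Lemma 3.2, the algorithm solves polynomially many linear programs of polynomial size. By Lemma 4.3, it samples the noise in polynomial time. ∎
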